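# Sharp Distortion Thresholds for the Character Theory of Nonlinear Autoencoders over Compact Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models learn a transformation of the data by pairing an autoencoder with a linear operator on its latent space. When the autoencoder is linear, character theory says which operators can work: each irreducible representation must occur in the latent space at least as often as in the data space. Nonlinear autoencoders can break this rule. We determine how much distortion this takes, for compact groups acting orthogonally on finite-dimensional data and latent spaces.

Let $L$ be the product of the Lipschitz constants of the encoder and decoder. If the latent operator lacks even one copy of an $n$-dimensional irreducible representation, then an equivariant autoencoder that reconstructs every input has $L\ge 2\sqrt{(n+2)/(n-1)}$, whatever its width. For each $n\ge2$ there is a group attaining this bound. The linear rule therefore holds for $L\le2$ for all compact groups, and for $L<4$ for abelian ones, and neither constant can be raised.

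For invariant Gaussian data we find the corresponding threshold for the expected loss. It is an explicit function of the best linear error, and is sharp along examples of growing dimension. We also prove a local version for finite groups acting on closed manifolds, and an exact variational formula for abelian groups with unlimited channels.

## 1 Introduction

A useful representation lets us change one aspect of an image, such as its pose, by a simple operation on its code. Higgins et al. (2018) formalized this goal by giving each factor of variation its own latent subspace. Bouchacourt, Ibrahim and Deny (2021) showed that separating pose from content in this way forces discontinuities in the encoder. They proposed *distributed operators*, which may act on the whole latent space.

This proposal raises the question of which operator to use. For linear autoencoders, Bouchacourt et al. answer it by matching the character of the latent operator to that of the transformation. This singles out their *shift operator* and rules out their *disentangled operator*. Most models in use are nonlinear, however, and the authors leave the theory of that case open.

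In this work we show that character theory continues to govern nonlinear models up to an exact amount of distortion. This amount does not deteriorate with the number of pixels, the latent dimension or the size of the group. For compact groups acting orthogonally in finite dimension, we find the sharp threshold for reconstructing every input (Theorem 1). We then find the threshold for the expected loss on invariant Gaussian data, which is sharp in the limit of large dimension (Theorem 2).

We extend the first result locally to finite groups acting on closed manifolds (Theorem 3). Finally, for abelian groups and unlimited channels, we characterize the best distortion available from any set of latent frequencies (Theorem 4). For cyclic translations of prime order $K$, exact reconstruction with the disentangled operator costs distortion of order $K^2$, against $1$ for the shift operator.

## 2 Limitations of Linear Character Theory

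**The linear rule.** Unless stated otherwise, $G$ is a compact group. It acts on a data space $X$ and a latent space $Z$, both real and finite-dimensional, by continuous orthogonal representations $\phi$ and $\psi$. An encoder $f:X\to Z$ is *equivariant* if $f(\phi_gx)=\psi_gf(x)$ for all $g$ and $x$.

Write $m_U(X)$ for the multiplicity in $X$ of a real irreducible representation $U$. It is determined by the character of $\phi$. We call $U$ **missing** if $m_U(Z)<m_U(X)$. An injective linear equivariant encoder exists if and only if nothing is missing, and it can then be chosen isometric.

**A nonlinear encoder that breaks the rule.** Let the cyclic group $\mathbb Z_K$, with $K\ge5$, rotate the plane $X=\mathbb C$ at frequency 1. Let it act on $Z=\mathbb C^2$ at frequencies 2 and 3. Every linear equivariant encoder is zero. Yet

$$f(re^{i\alpha})=r\big(\sqrt3\,e^{2i\alpha},\ \sqrt2\,e^{3i\alpha}\big)\tag{1}$$

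is equivariant and injective. It multiplies the squared distance between two unit vectors with inner product $t$ by $8t^2+14t+8$, which ranges from $15/8$ to $30$. The largest and smallest stretch therefore differ by a factor of exactly 4.

**Smoothness is not enough.** Suppose that a smooth equivariant encoder has an exact Lipschitz decoder. Its derivative at the origin is then an injective linear equivariant encoder, so the rule holds. But this argument tolerates no error. Smoothing (1) gives smooth equivariant models with arbitrarily small reconstruction error and the wrong character.

## 3 Reframing Character Theory

In this section we replace linearity by a bound on distortion, and prove that example (1) is extremal.

### 3.1 A Metric Description of Autoencoders

**Definition 1.** An *autoencoder* is a pair of Lipschitz maps $f:X\to Z$ and $h:Z\to X$. Its *distortion* is $L=\operatorname{Lip}(f)\operatorname{Lip}(h)$. For an invariant data distribution $\mu$, its *error* is

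$$\operatorname{Err}_\mu=\frac{\big(\mathbb E\,|h(f(x))-x|^2\big)^{1/2}+\operatorname{Lip}(h)\,\big(\mathbb E\,|f(\phi_gx)-\psi_gf(x)|^2\big)^{1/2}}{\big(\mathbb E\,|x|^2\big)^{1/2}},$$

where $x\sim\mu$ and $g$ is an independent uniform element of $G$. The autoencoder is *exact* if $f$ is equivariant and $h\circ f=\mathrm{id}$.

Both $L$ and the error are unchanged by rescaling the latent space. The *distortion of an injective map* $f$ is $\operatorname{Lip}(f)\operatorname{Lip}(f^{-1})$. By Kirszbraun's theorem, this is the least $L$ over decoders that invert $f$.

### 3.2 Impossibility of Replacing a Character at Low Distortion

Consider first the plane of example (1). If frequency 1 is absent from $Z$, then an equivariant encoder has no first Fourier coefficient on the unit circle. Now take two points of the circle with inner product $-7/8$. Every harmonic of order at least 2 stretches this pair at most a quarter as much as it stretches infinitesimally close pairs. No mixture of these harmonics can have distortion below 4.

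The general case is less obvious. The latent space may lack only one copy of $U$ out of many, and the encoder may switch between the remaining copies from one input to the next. We apply the Borsuk–Ulam theorem to the family of *all* copies of $U$ in $X$. This produces a copy on which the encoder has no linear component, and leads to the following theorem (App. B.1–B.3).

**Theorem 1.** *Suppose that an irreducible representation $U$ of real dimension $n$ is missing, and set*

$$\theta_n=2\sqrt{\frac{n+2}{n-1}}\qquad(\theta_1=\infty).$$

*For every autoencoder and every $r>0$, there is an invariant subspace of $X$ isomorphic to $U$ such that the uniform distribution $\mu$ on its sphere of radius $r$ satisfies*

$$\operatorname{Err}_\mu\ \ge\ 1-\frac{L}{\theta_n}.\tag{2}$$

*For each $n\ge2$ and each $L\in[0,\theta_n]$, equality is attained with $G=SO(n)$, $X=U=\mathbb R^n$ and a suitable $Z$. For $n=2$ it is also attained with $G=\mathbb Z_K$, for every $K\ge5$.*

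The thresholds $\theta_2=4,\ \theta_3=\sqrt{10},\dots$ decrease to 2. So an exact autoencoder with $L\le2$ can always be replaced by a *linear isometric* one with the same latent operator. If also $\dim Z=\dim X$, then $\psi$ and $\phi$ have the same character. For abelian groups $n\le2$, and the same conclusions hold whenever $L<4$.

The theorem only examines inputs on one sphere. After centering, it therefore applies to pixel permutations of $[0,1]^N$, since this cube contains a sphere around the uniform grey image.

### 3.3 The Threshold for the Expected Loss

The sphere in Theorem 1 depends on the model, and typical data may stay far from it. On a fixed distribution, an encoder can hide a missing component inside its products with other components. The cost should then depend on how much variance must be hidden.

Let $\delta\in[0,1]$ be the infimum of $\operatorname{Err}_\mu^2$ over linear equivariant encoders into $Z$ and linear decoders. For white noise, $\delta$ is the fraction of $\dim X$ taken up by the missing copies. Define

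$$\rho(\delta,\tau)=1+\frac{18\,\delta\,(1+\tau)}{18(1-\delta)+\delta\,(7+3\tau+4\tau^3)},\qquad \Lambda(\delta)=\max_{1/2\le\tau\le1}\sqrt{\rho(\delta,\tau)}.\tag{3}$$

The function $\Lambda$ increases from $\Lambda(0)=1$ to $\Lambda(1)=2$. For $\delta\le9/17$ the maximum is at $\tau=1$, so that $\Lambda(\delta)^2=(9+16\delta)/(9-2\delta)$. We prove the following in App. B.4–B.5.

**Theorem 2.** *Let $\mu$ be a centered, nondegenerate, $G$-invariant Gaussian distribution with linear error $\delta$. Every autoencoder satisfies*

$$\operatorname{Err}_\mu\ \ge\ \frac35\Big(1-\frac{L}{\Lambda(\delta)}\Big).$$

*The threshold $\Lambda(\delta)$ is sharp. For each $\delta\in(0,1)$ there is a sequence of such problems, with $G=SO(n)\times SO(n)$, $n\to\infty$ and linear error $\delta$, admitting autoencoders with $L\le\Lambda(\delta)$ and $\operatorname{Err}_\mu\to0$.*

### 3.4 Transformations That Are Nonlinear in Data Space

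Now let the data form a closed Riemannian manifold $M$, on which a finite group acts by isometries. Every smooth action of a finite group is isometric for some metric. The stabilizer $G_x$ of a point acts linearly on the tangent space $T_xM$, and these representations take the place of $\phi$.

The *local distortion* of $f:M\to Z$ at $x$ is the limit of its distortion on balls shrinking to $x$. App. B.6 proves the following.

**Theorem 3.** *Let a finite group act by isometries on a closed Riemannian manifold $M$. Let $f:M\to Z$ be equivariant, with local distortion at most 2 at every point.*

1. *For every $x$, the representation of $G_x$ on $T_xM$ embeds linearly in $Z$.*
2. *Suppose also that $f$ is injective and that $Z$ contains the trivial representation. Then for each $\varepsilon>0$ there is a smooth equivariant embedding $M\to Z^k$, for some $k$, whose differential has all singular values in $[1-\varepsilon,1+\varepsilon]$.*

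## 4 Illustration on Shift and Disentangled Operators

### 4.1 The Optimal Distortion for Abelian Groups

A particular operator may need far more distortion than the universal threshold. For abelian groups we can characterize how much.

Let $G$ be compact abelian, and let $S$ be a set of characters $G\to U(1)$ closed under conjugation. A latent space has *type $S$* if all the characters of its complexification lie in $S$. Multiplicities, that is, numbers of channels, are unrestricted.

Each irreducible summand of $X$ is a line with a real character $\chi$ or a plane with a nonreal character $\chi$. For a line, put $\Theta(\chi)=1$ if $\chi\in S$ and $\Theta(\chi)=\infty$ otherwise. For a plane, put

$$\Theta(\chi)^2=\inf_{a}\ \sup_{0<\alpha<2\pi}\ \frac{\sin^2(\alpha/2)\,\sum_l a_l\,l^2}{\sum_l a_l\sin^2(l\alpha/2)}.\tag{4}$$

Here $(a_l)_{l\ge1}$ ranges over nonzero, nonnegative, finitely supported sequences with $\chi^l\in S$ whenever $a_l>0$. An empty infimum or a zero denominator counts as $\infty$.

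**Theorem 4.** *For compact abelian $G$, the infimum of $L$ over exact autoencoders with latent space of type $S$ is the maximum of $\Theta(\chi)$ over the irreducible summands of $X$.*

This theorem and the next corollary are proved in App. C.

### 4.2 A Single Transformation

Let $\mathbb Z_K$ translate images of $K$ pixels cyclically. The shift operator is the regular representation, so it admits an exact autoencoder with $L=1$. The disentangled operator consists of a frequency-1 rotation block and an identity block. We allow any number of blocks of both kinds.

**Corollary 1.** *If $K$ is composite, the disentangled operator admits no exact autoencoder. If $K\ge5$ is prime, its optimal distortion lies between $K^2/28$ and $2K^2$.*

### 4.3 Multiple Transformations

Let $G=G_1\times G_2$. Disentanglement into subspaces asks that $Z=Z_1\oplus Z_2$, with $G_2$ acting trivially on $Z_1$ and $G_1$ acting trivially on $Z_2$. An irreducible representation on which both factors act nontrivially cannot occur in such a $Z$. Theorem 1 gives the following.

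**Corollary 2.** *If $X$ has an $n$-dimensional irreducible summand on which both factors act nontrivially, then every exact autoencoder that is disentangled into subspaces has $L\ge\theta_n>2$.*

For $\mathbb Z_2\times\mathbb Z_3\cong\mathbb Z_6$, the encoder (1) is disentangled in this sense and attains the bound.

## 5 Discussion

Several works study which representations appear in a learned latent space. Koyama et al. (2024) relate equivariant feature maps to invariant kernels, and use this to argue that the irreducible components are unique. Example (1) shows that uniqueness across invertible encoders needs a further hypothesis. Ali et al. (2025) find the regular representation in the latent space when an encoded orbit is linearly independent. Lin et al. (2026) use orbit types to study when an encoder can preserve stabilizers. Buchholz and Schölkopf (2024) prove approximate linear identifiability of nearly isometric representations, with constants that depend on the dimension and the domain. For exact models, Theorem 1 draws an exact algebraic conclusion under a dimension-free hypothesis.

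In topology, Cappell and Shaneson (1981) constructed equivariant homeomorphisms between inequivalent representations of cyclic groups. Such maps do not exist for groups of odd order (Hsiang and Pardon, 1982; see Rothenberg and Weinberger, 1987, for an approach through Lipschitz analysis). By Theorem 1, those that do exist for cyclic groups have distortion at least 4. Wasserman (1991) derived dimension inequalities for stabilizer-preserving maps from the Borsuk–Ulam theorem, with no metric hypothesis.

Our proofs build on classical ideas. The Borsuk–Ulam theorem was used to bound continuous encoders by DeVore, Howard and Micchelli (1989). Quadratic certificates of Euclidean distortion appear in Linial, London and Rabinovich (1995), and Vallentin (2008) reduces them by symmetry to inequalities for orthogonal polynomials. The spherical kernels are those of Schoenberg (1942). Radial extension from the sphere is used in Cahill, Iverson and Mixon (2024). The second part of Theorem 3 adapts the oscillations of Nash (1954) to the equivariant embedding problem of Wasserman (1969).

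Our results have limits. The thresholds are sharp over the class of compact groups, and a given group may have a larger one. Our error includes equivariance of the encoder, as the definition of Bouchacourt et al. requires. Their training loss measures equivariance only through the decoder, and our bounds do not apply to that loss alone.

Finally, for noncompact groups in infinite dimension there may be no threshold at all. Let the affine group act on $L^2(\mathbb R^2;\mathbb C)$ by

$$(\phi^t_{A,b}\,x)(p)=|\det A|^{-(1+it)/2}\,x\big(A^{-1}(p-b)\big).$$

The Mazur-type map $x\mapsto x|x|^{it}$ is equivariant from $\phi^0$ to $\phi^t$ and has distortion at most $(1+|t|)^2$. A bounded complex-linear intertwiner commutes with translations, so it is a Fourier multiplier. The subgroup $SL_2(\mathbb R)$ forces the multiplier to be constant, and for $t\ne0$ the dilations force it to vanish. It would be interesting to know which noncompact groups have a threshold.

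# Appendix

## A Prerequisites in Representation Theory and Harmonic Analysis

**Intertwiners.** For irreducible $U$, the space $\operatorname{Hom}_G(U,X)$ of linear equivariant maps has real dimension $m_U(X)\dim\operatorname{End}_G(U)$. For $u$ in this space, the eigenspaces of $u^\top u$ are invariant. Hence $u$ is a scalar multiple of an isometric embedding.

**Borsuk–Ulam theorem.** If $a>b$, every continuous odd map from a sphere centered at the origin of $\mathbb R^a$ to $\mathbb R^b$ has a zero.

**Kirszbraun's theorem.** A Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant.

**Spherical harmonics** (Atkinson and Han, 2012, Ch. 2). For $n\ge2$, let $H_l$ be the space of harmonics of degree $l$ on $S^{n-1}$. Let $P_l$ be the associated Gegenbauer polynomial, normalized by $P_l(1)=1$. Then $|P_l|\le1$ on $[-1,1]$, and

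$$P_2(t)=\frac{nt^2-1}{n-1},\qquad P_3(t)=\frac{(n+2)t^3-3t}{n-1},\qquad P_l'(1)=\frac{l(l+n-2)}{n-1}.$$

The addition formula gives $O(n)$-equivariant maps $Y_l:S^{n-1}\to H_l$ with $\langle Y_l(\xi),Y_l(\xi')\rangle=P_l(\langle\xi,\xi'\rangle)$.

For $n=2$ and $l\ge1$, the space $H_l$ is the plane of frequency $l$, and $P_l(\cos\alpha)=\cos l\alpha$. For $n\ge3$, the $H_l$ are pairwise inequivalent irreducible representations of $SO(n)$, and

$$P_l(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\zeta\big)^l,\tag{5}$$

where $\zeta$ is a coordinate of a uniform point of $S^{n-2}$.

Define the polynomials $q_l(t)=(1-P_l(t))/(1-t)$. They are nonnegative on $[-1,1]$, and $q_l(1)=P_l'(1)$. Let $(\xi,\xi')$ be a uniform pair of unit vectors with inner product $t$. For a vector-valued function $F$ with harmonic components $F_l$, the Funk–Hecke formula gives

$$\mathbb E\,|F(\xi)-F(\xi')|^2=2(1-t)\sum_{l\ge1}q_l(t)\,\|F_l\|^2.\tag{6}$$

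Here and below, $\|\cdot\|$ is the $L^2$ norm for the underlying probability measure.

**Hermite expansions** (O'Donnell, 2014, Ch. 11). Let $\gamma_1,\gamma_2$ be independent standard Gaussian vectors. Let $\gamma_1',\gamma_2'$ be independently generated copies, with correlations $s$ and $t$ to $\gamma_1$ and $\gamma_2$ respectively. Write $F_{ij}$ for the component of $F(\gamma_1,\gamma_2)$ of Hermite degree $i$ in $\gamma_1$ and $j$ in $\gamma_2$. Then

$$\mathcal E_{s,t}(F):=\tfrac12\,\mathbb E\,|F(\gamma_1,\gamma_2)-F(\gamma_1',\gamma_2')|^2=\sum_{i,j\ge0}(1-s^it^j)\,\|F_{ij}\|^2.\tag{7}$$

## B Reframing Character Theory: Formal Proofs

We start with a reduction. The averaged encoder

$$\bar f(x)=\int_G\psi_g^{-1}f(\phi_gx)\,dg$$

is equivariant and has $\operatorname{Lip}(\bar f)\le\operatorname{Lip}(f)$. By Jensen's inequality,

$$\|h\circ\bar f-h\circ f\|\le\operatorname{Lip}(h)\big(\mathbb E\,|f(\phi_gx)-\psi_gf(x)|^2\big)^{1/2}.$$

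Replacing $f$ by $\bar f$ therefore increases neither $L$ nor any $\operatorname{Err}_\mu$. In both lower bounds we may assume that $f$ is equivariant.

### B.1 An inequality for all higher harmonics

**Lemma 1.** *Let $n\ge2$ and $t_n=-\frac{n+5}{2(n+2)}$. For every $l\ge2$,*

$$q_l(t_n)\ \le\ \frac{q_l(1)}{\theta_n^2}=\frac{l(l+n-2)}{4(n+2)},$$

*with equality for $l=2$ and $l=3$.*

*Proof.* We have

$$q_2(t)=\frac{n(1+t)}{n-1},\qquad q_3(t)=\frac{(n+2)(1+t+t^2)-3}{n-1}.$$

Substitution gives $q_2(t_n)=\frac{2n}{4(n+2)}$ and $q_3(t_n)=\frac{3(n+1)}{4(n+2)}$, which are the stated equalities.

For $l\ge4$ the claimed upper bound is at least 1. It therefore suffices to have $P_l(t_n)\ge t_n$. Put $\tau=|t_n|\in(\frac12,1)$.

If $n\ge4$, then (5) gives

$$|P_l(t_n)|\le\mathbb E\big(\tau^2+(1-\tau^2)\zeta^2\big)^{l/2}\le\tau^2+\frac{1-\tau^2}{n-1}\le\tau.$$

The last step is equivalent to $(n-2)\tau\ge1$, which holds.

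If $n=2$, then $P_4(-\frac78)=-\frac{223}{512}>-\frac78$. If $n=3$, then $P_4(-\frac45)=-\frac{233}{1000}>-\frac45$. In both cases, for $l\ge5$,

$$q_l(t_n)\le\frac2{1+\tau}<\frac32\le\frac{l(l+n-2)}{4(n+2)}.\qquad\blacksquare$$

### B.2 The lower bound in Theorem 1

**A copy of $U$ with no linear component.** Consider the maps $u\in\operatorname{Hom}_G(U,X)$ with $u^\top u=r^2I$. By App. A, they form the full sphere of radius $r\sqrt n$ in the Hilbert–Schmidt norm. Define

$$T(u)=\mathbb E\big[f(u\xi)\,\xi^\top\big],$$

where $\xi$ is uniform on the unit sphere of $U$.

Since $f$ is equivariant and the law of $\xi$ is invariant, $T(u)$ lies in $\operatorname{Hom}_G(U,Z)$. The map $T$ is continuous, and replacing $\xi$ by $-\xi$ shows that it is odd. Since $U$ is missing, $\operatorname{Hom}_G(U,Z)$ has smaller dimension than $\operatorname{Hom}_G(U,X)$. The Borsuk–Ulam theorem gives a $u$ with $T(u)=0$.

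Let $\mu$ be the law of $u\xi$, and put $F(\xi)=f(u\xi)$. We claim that

$$\mathbb E\,\langle h(F(\xi)),u\xi\rangle\le r^2L/\theta_n.\tag{8}$$

If $n=1$, then $T(u)=0$ says that $F(1)=F(-1)$, so the left side of (8) is zero. Now let $n\ge2$. Then $T(u)=0$ says that $F_1=0$.

**The encoder compresses some pairs.** The Lipschitz bound and (6) give

$$\sum_lq_l(t)\,\|F_l\|^2\le r^2\operatorname{Lip}(f)^2$$

for $t<1$. By Fatou's lemma this also holds at $t=1$. Let $(\xi,\xi')$ be a uniform pair with inner product $t_n$. Since $F_1=0$, Lemma 1 and (6) give

$$\mathbb E\,|F(\xi)-F(\xi')|^2\le2(1-t_n)\,r^2\operatorname{Lip}(f)^2/\theta_n^2.\tag{9}$$

**The decoder cannot restore them.** The pair is exchangeable, and $\mathbb E[\xi'\mid\xi]=t_n\xi$. Hence

$$2(1-t_n)\,\mathbb E\,\langle h(F(\xi)),u\xi\rangle=\mathbb E\,\big\langle h(F(\xi))-h(F(\xi')),\ u\xi-u\xi'\big\rangle.$$

We have $|u\xi-u\xi'|^2=2(1-t_n)r^2$. By Cauchy–Schwarz and (9), the right side is at most $2(1-t_n)r^2L/\theta_n$. This proves (8).

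Applying Cauchy–Schwarz once more,

$$r^2\operatorname{Err}_\mu\ \ge\ \mathbb E\,\langle u\xi-h(F(\xi)),u\xi\rangle\ \ge\ r^2(1-L/\theta_n).\qquad\blacksquare$$

### B.3 Sharpness in Theorem 1

**Lemma 2.** *Let $(a_l)_{l\ge1}$ be nonnegative and finitely supported. Suppose that $q=\sum a_lq_l$ is positive on $[-1,1]$. Then the map*

$$f(r\xi)=r\,\big(\sqrt{a_l}\,Y_l(\xi)\big)_{l:\,a_l>0}\qquad(r\ge0,\ \xi\in S^{n-1})$$

*is $O(n)$-equivariant and has distortion $\sqrt{\max q/\min q}$, the extrema being over $[-1,1]$.*

*Proof.* Equivariance is inherited from the $Y_l$. With $t=\langle\xi,\xi'\rangle$,

$$|f(r\xi)-f(s\xi')|^2=(r-s)^2\sum a_l+2rs(1-t)\,q(t),$$

$$|r\xi-s\xi'|^2=(r-s)^2+2rs(1-t).$$

Average the identity $(1-t)q(t)=\sum a_l(1-P_l(t))$ over independent uniform $\xi$ and $\xi'$. Since $t$ and the $P_l(t)$ have mean zero, this gives $\min q\le\sum a_l\le\max q$. So every ratio of squared distances lies between $\min q$ and $\max q$. Pairs with $r=s$ approach both ends. $\blacksquare$

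Take $Z=H_2\oplus H_3$, $a_2=3$ and $a_3=n$. Then

$$q(t)=\frac{n}{n-1}\Big((n+2)t^2+(n+5)t+(n+2)\Big).$$

This has its minimum at $t_n$ and its maximum at 1. By the equalities in Lemma 1, their ratio is $\theta_n^2$.

Kirszbraun's theorem now gives an exact autoencoder $(f,h)$ of distortion $\theta_n$. Replacing $h$ by $(L/\theta_n)h$ gives distortion $L$ and error $1-L/\theta_n$ on every sphere.

By App. A, $\mathbb R^n$ does not occur in $Z$ when $G=SO(n)$. For $n=2$ the encoder is (1). The same conclusion then holds for $\mathbb Z_K$, because $2,3\not\equiv\pm1\pmod K$ when $K\ge5$. $\blacksquare$

### B.4 The lower bound in Theorem 2

**Splitting the data.** Let $\Sigma$ be the covariance of $\mu$, and rescale so that $\mathbb E|x|^2=1$. The linear map

$$T=\mathbb E\big[f(x)\,x^\top\big]\Sigma^{-1}$$

is equivariant. Put $x_1=\mathbb E[x\mid Tx]$ and $x_2=x-x_1$. These are independent centered Gaussian vectors, and $Tx_2=0$. Since $x_1$ is a linear decoding of $Tx$,

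$$\beta:=\mathbb E|x_2|^2\ge\delta,\qquad \mathbb E|x_1|^2=1-\beta.$$

Write $x=A_1\gamma_1+A_2\gamma_2$, where $A_1$ and $A_2$ are the square roots of the covariances of $x_1$ and $x_2$. Regard $x$ and $F=f(x)$ as functions of $(\gamma_1,\gamma_2)$. Since $\mathbb E[\gamma_2\mid x]=A_2^\top\Sigma^{-1}x$, we have $\mathbb E[F\gamma_2^\top]=TA_2=0$. Thus $F_{01}=0$.

The Lipschitz bound gives

$$\mathcal E_{s,t}(F)\le\operatorname{Lip}(f)^2\big((1-\beta)(1-s)+\beta(1-t)\big).$$

Set one of $s,t$ equal to 1 and let the other tend to 1. By (7) and Fatou's lemma,

$$\sum i\,\|F_{ij}\|^2\le\operatorname{Lip}(f)^2(1-\beta),\qquad\sum j\,\|F_{ij}\|^2\le\operatorname{Lip}(f)^2\beta.\tag{10}$$

**A quadratic certificate.** Fix $\tau\in[\frac12,1]$ and set

$$\kappa=\frac{7+3\tau+4\tau^3}{9},\qquad y=1+\tau+\kappa,\qquad Q=\mathcal E_{-1,-\tau}+\frac{2y}{3}\,\mathcal E_{1,-1/2}.$$

For any square-integrable $\Phi$ we have $Q(\Phi)=\sum c_{ij}\|\Phi_{ij}\|^2$, where

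$$c_{ij}=1-(-1)^i(-\tau)^j+\tfrac{2y}{3}\big(1-(-\tfrac12)^j\big).$$

We claim that

$$c_{ij}\le2i+\kappa j\qquad\text{whenever }(i,j)\ne(0,1).\tag{11}$$

The following cases cover all such pairs.

- For $j=0$, we have $c_{i0}=1-(-1)^i\le2i$.
- For $j=1$, we have $c_{11}=2+\kappa$. For $i\ge2$, we have $c_{i1}\le1+\tau+y\le4+\kappa$.
- For $i=0$ and $j=2$, we have $2\kappa-c_{02}=(2\tau-1)(\tau+1)^2/3\ge0$.
- For $i=0$ and $j\ge3$, we have $c_{0j}\le1+\tau^3+3y/4=3\kappa$.
- For $i\ge1$ and $j\ge2$, we have $c_{ij}\le c_{0j}+2\le\kappa j+2i$.

Combining $F_{01}=0$ with (10) and (11) gives

$$Q(h\circ F)\le\operatorname{Lip}(h)^2\,Q(F)\le L^2\big(2(1-\beta)+\kappa\beta\big).$$

On the other hand,

$$Q(x)=2(1-\beta)+(2+2\tau+\kappa)\beta=\rho(\beta,\tau)\big(2(1-\beta)+\kappa\beta\big).$$

In particular $Q(x)\ge2$. Every $c_{ij}$ is at most $2+y\le50/9$, so $Q(x-h\circ F)\le\frac{50}9\operatorname{Err}_\mu^2$.

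Apply the triangle inequality for the seminorm $\sqrt Q$ and divide by $\sqrt{Q(x)}$. This gives

$$1\le\frac{L}{\sqrt{\rho(\beta,\tau)}}+\frac53\operatorname{Err}_\mu.$$

Since $\rho$ increases in its first argument, we may replace $\beta$ by $\delta$. Maximizing $\rho$ over $\tau$ proves the bound. $\blacksquare$

### B.5 Sharpness in Theorem 2

Fix $\delta\in(0,1)$ and put $\lambda=\Lambda(\delta)^{-2}$. The identity

$$7+3\tau+4\tau^3-6(1+\tau)=(2\tau-1)^2(\tau+1)$$

shows that $\rho(1,\tau)\le4$. Hence $\frac14\le\lambda\le1$. Define the nonnegative weights

$$w=\frac{\delta(4\lambda-1)}3,\qquad v=\frac{4\delta(1-\lambda)}9.$$

They satisfy $w+3v=\delta$ and $w+\frac34v=\lambda\delta$. For $s,t\in[-1,1]$, put

$$k_0=(1-\delta)(1-s)+\delta(1-t),$$

$$k=(1-\delta-w)(1-s)+w(1-st)+v(1-t^3).$$

**Lemma 3.** *We have $\lambda k_0\le k\le k_0$ and $w\le1-\delta$.*

*Proof.* The upper bound follows from $1-st\le(1-s)+(1-t)$ and $1-t^3\le3(1-t)$.

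The function $k-\lambda k_0$ is affine in $s$, so it suffices to check its sign at $s=\pm1$. At $s=1$ it equals $v(1-t)(t+\frac12)^2\ge0$. At $s=-1$ and $t=-\tau$ it equals

$$R(\tau)=2(1-\delta)(1-\lambda)-(w+\lambda\delta)(1+\tau)+v(1+\tau^3).$$

We treat three ranges of $\tau$.

- On $[\frac12,1]$, expansion gives $R(\tau)=\big(2(1-\delta)+\kappa\delta\big)\big(1-\lambda\rho(\delta,\tau)\big)$, with $\kappa$ as in B.4. This is nonnegative by the definition of $\lambda$.
- On $[0,\frac12]$, we have $R'\le\frac34v-w-\lambda\delta=-2w\le0$. So $R\ge R(\frac12)\ge0$.
- On $[-1,0]$, the function $R$ is concave and is nonnegative at both endpoints.

Finally, $0\le R(\frac12)=2(1-\delta)(1-\lambda)-3w$ gives $w\le1-\delta$. $\blacksquare$

For large $n$, let $G=SO(n)\times SO(n)$ act on $X=X_1\oplus X_2=\mathbb R^n\oplus\mathbb R^n$. Let $\mu$ have covariance $\frac{1-\delta}nI\oplus\frac\delta nI$, and take

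$$Z=X_1\oplus(X_1\otimes X_2)\oplus H_3(X_2).$$

This contains $X_1$ and no copy of $X_2$, so the linear error is $\delta$.

Let $M_n$ be the invariant set of points $(\sqrt{1-\delta}\,\xi,\sqrt\delta\,\eta)$, where $\xi$ and $\eta$ are unit vectors. On $M_n$ define the equivariant map

$$f=\big(\sqrt{1-\delta-w}\;\xi,\ \ \sqrt w\;\xi\otimes\eta,\ \ \sqrt v\;Y_3(\eta)\big).$$

Take two points with $\langle\xi,\xi'\rangle=s$ and $\langle\eta,\eta'\rangle=t$. Their squared distance is $2k_0$, and that of their codes is $2k+2v(t^3-P_3(t))$. Moreover,

$$v\,|t^3-P_3(t)|=\frac{3v\,|t|\,(1-t^2)}{n-1}\le\frac{2k_0}{n-1}.$$

By Lemma 3, the distortion $L_n$ of $f$ on $M_n$ is at most $\Lambda(\delta)+o(1)$.

Extend $f$ to $X$ by Kirszbraun's theorem and average it over $G$. This preserves its values on $M_n$ and its Lipschitz bound. Extend $(f|_{M_n})^{-1}$ to a decoder $h$ with the same Lipschitz constant. Then

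$$|h(f(x))-x|\le(L_n+1)\operatorname{dist}(x,M_n).$$

An isotropic Gaussian vector $z\in\mathbb R^n$ with $\mathbb E|z|^2=r^2$ satisfies

$$\mathbb E(|z|-r)^2\le\operatorname{Var}(|z|^2)/r^2=2r^2/n.$$

Hence $\mathbb E\operatorname{dist}(x,M_n)^2\le2/n$, and the error tends to zero. Multiplying $h$ by $\min(1,\Lambda(\delta)/L_n)$, which tends to 1, gives $L\le\Lambda(\delta)$ with the error still tending to zero. $\blacksquare$

### B.6 Proof of Theorem 3

**Part 1.** The map $\exp_x:T_xM\to M$ is $G_x$-equivariant, and its distortion tends to 1 on small balls. Since $\theta_{\dim M}>2$, the map $f\circ\exp_x$ has distortion below $\theta_{\dim M}$ on some closed ball around the origin.

Extend this restriction and its inverse by Kirszbraun's theorem. The resulting autoencoder has zero error on the boundary sphere of the ball. Every irreducible summand of $T_xM$ has dimension $n\le\dim M$, so $L<\theta_n$. By Theorem 1 applied to $G_x$, nothing is missing.

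**Part 2.** Write $\mathfrak g$ for the metric. Let $\mathcal C$ be the uniform closure of the set of quadratic forms $|dF|^2$, where $F:M\to Z^k$ is smooth and equivariant and $k$ is arbitrary. Concatenating maps shows that $\mathcal C$ is closed under addition.

We prove that $a^2\mathfrak g\in\mathcal C$ for every smooth invariant function $a$. The proof is by induction on the largest order of a stabilizer in $\operatorname{supp}a$, starting from $a=0$.

Fix $\varepsilon'>0$. Cover $\operatorname{supp}a$ by finitely many sets $G\cdot B_i$, where $B_i$ is a small geodesic ball centered at a point $x_i\in\operatorname{supp}a$. Choose each ball so that:

- $gB_i\cap B_i=\emptyset$ for $g\notin G_{x_i}$;
- the Euclidean metric of normal coordinates lies between $(1-\varepsilon')\mathfrak g$ and $(1+\varepsilon')\mathfrak g$.

Using invariant bump functions, write $a^2=\sum a_i^2$, with each $a_i$ smooth, invariant and supported in $G\cdot B_i$.

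On $B_i$ use normal coordinates $(y,z)$, where $y$ lies in the subspace fixed by $G_{x_i}$ and $z$ lies in its orthogonal complement. By Part 1, there is a $G_{x_i}$-equivariant linear isometry $A$ from the $z$-space into $Z$.

For small $\eta>0$, choose a smooth function $\vartheta:[0,\infty)\to[0,\frac\pi2]$ that vanishes near 0, equals $\frac\pi2$ on $[\eta,\infty)$, and satisfies $|r\vartheta'(r)|\le\eta$. This is possible because $\int_0^\eta dr/r$ diverges. Put

$$b_i=a_i\cos\vartheta(|z|),\qquad e_i=a_i\sin\vartheta(|z|),$$

and extend both invariantly, by zero outside $G\cdot B_i$.

Each stabilizer in $\operatorname{supp}e_i$ is conjugate to a proper subgroup of $G_{x_i}$. So $e_i^2\mathfrak g\in\mathcal C$ by induction.

To handle $b_i$, define on $B_i$

$$\Phi=\Big(\big(\omega^{-1}\cos\omega y_j,\ \omega^{-1}\sin\omega y_j\big)_j,\ Az\Big),\qquad F_i=b_i\Phi,$$

placing the trigonometric entries in trivial summands. The map $F_i$ is $G_{x_i}$-equivariant and compactly supported in $B_i$. It therefore extends to a smooth $G$-equivariant map on $M$ that vanishes outside $G\cdot B_i$.

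We have $|d\Phi|^2=|dy|^2+|dz|^2$. The choice of $\vartheta$ gives $|db_i|\,|z|=O(\eta)$. Taking $\omega$ large after fixing $\vartheta$ then gives $|db_i|\,|\Phi|=O(\eta)$. Hence

$$|dF_i|^2=b_i^2\big(|dy|^2+|dz|^2\big)+O(\eta).$$

Sum over $i$ and take $\eta$ small. This places $a^2\mathfrak g=\sum(b_i^2+e_i^2)\mathfrak g$ within $\varepsilon'(1+\max a^2)$ of $\mathcal C$. Since $\varepsilon'$ was arbitrary, the induction is complete.

Taking $a=1$ gives a smooth equivariant immersion $F$ with $|dF|^2$ as close to $\mathfrak g$ as we wish. By compactness, there is $d_0>0$ such that $F$ separates distinct points at distance below $d_0$.

Approximate the continuous injection $f$ uniformly by a smooth map, and average it over $G$ to get $f_1$. If the approximation is close enough, $f_1$ separates all points at distance at least $d_0$. For small $c>0$, the map $(F,cf_1)$ is the required embedding. $\blacksquare$

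## C The Abelian Case: Formal Derivations

### C.1 Proof of Theorem 4

For $n=2$,

$$q_l(\cos\alpha)=\frac{\sin^2(l\alpha/2)}{\sin^2(\alpha/2)}\le l^2=q_l(1).$$

So (4) is the infimum of $\max q/\min q$ over the allowed sums $q=\sum a_lq_l$.

**Lower bound.** Let $(f,h)$ be exact, so that $L\ge1$. A line in $X$ with $\chi\notin S$ is excluded by Theorem 1 with $n=1$.

Now restrict $f$ to the unit circle of a plane with character $\chi$, and call the restriction $F$. Its Fourier coefficients satisfy $\psi_g\hat F(l)=\chi(g)^l\hat F(l)$. So $a_l=\|F_l\|^2$ vanishes unless $\chi^l\in S$. By (6),

$$\operatorname{Lip}(h)^{-2}\le\sum_{l\ge1}a_lq_l(t)\le\operatorname{Lip}(f)^2\qquad(-1\le t<1).$$

Fatou's lemma gives $\sum a_ll^2<\infty$, so the series converges uniformly on $[-1,1]$. Its truncations show that $\Theta(\chi)\le L$.

**Upper bound.** Suppose that every $\Theta(\chi)$ is finite, and decompose $X$ orthogonally into irreducibles. On each line use the identity. On each plane use Lemma 2 with an almost optimal sequence. The target has type $S$, because $G$ acts on $H_l$ through $\chi^l$.

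Rescale each map so that its inverse has Lipschitz constant 1. The direct sum then has distortion equal to the largest of the individual distortions. Kirszbraun's theorem supplies the decoder. $\blacksquare$

### C.2 Proof of Corollary 1

The data space contains every frequency $p$ modulo $K$. For a plane of frequency $p$, the harmonics allowed in (4) are those with $lp\equiv0$ or $\pm1\pmod K$.

**Composite $K$.** Let $p$ divide $K$, with $1<p<K$. If $p=K/2$, this frequency is a line whose character is not in $S$. Otherwise every allowed $l$ is a multiple of $K/p$, and the denominator of (4) vanishes at $\alpha=2\pi p/K$. In both cases $\Theta=\infty$.

**Prime $K$, lower bound.** Represent residues in $(-K/2,K/2)$. Fewer than half of the nonzero residues have absolute value below $K/5$. Since inversion permutes the nonzero residues, there is a $p$ such that both $p$ and $p^{-1}$ have absolute value at least $K/5$.

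For this $p$, every allowed $l$ is at least $K/5$. At $\alpha\equiv2\pi p/K$ we have

$$\sin^2(l\alpha/2)\le\frac{\pi^2}{K^2},\qquad\sin^2(\alpha/2)\ge\sin^2\frac\pi5>\frac13.$$

Thus $\Theta^2\ge K^4/(75\pi^2)$, which gives $\Theta\ge K^2/28$.

**Prime $K$, upper bound.** Given $1\le p<K$, choose $1\le l<K$ and $0\le j<K$ with $pl-jK=1$. The harmonics $l$ and $K$ are both allowed. Since $|\sin|$ is even and subadditive,

$$|\sin(\alpha/2)|\le p\,|\sin(l\alpha/2)|+j\,|\sin(K\alpha/2)|.$$

By Cauchy–Schwarz,

$$\sin^2(\alpha/2)\le2K^2\big(\sin^2(l\alpha/2)+\sin^2(K\alpha/2)\big).$$

Taking $a_l=a_K=1$ in (4) gives $\Theta^2\le2K^2(l^2+K^2)\le4K^4$. The constant frequency has $\Theta=1$, so Theorem 4 completes the proof. $\blacksquare$
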